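\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Conjecture}[Theorem]{Conjecture}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\te}{\widetilde{e}}
\renewcommand{\epsilon}{\varepsilon}

\title{Smallest Gaps between Limit Roots of Finite Free Multiplicative Convolution and between Isotropic Lyapunov Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a polynomial of degree $d$ with non-negative roots, not all equal, Fujie and Ueda observed that the non-zero limit roots in the law of large numbers for finite free multiplicative convolution are distinct. We find the best possible lower bound for the smallest relative gap in terms of $d$ and the two extreme roots of the polynomial. We then consider i.i.d.\ products of invertible isotropic real or complex $d\times d$ matrices with finite logarithmic moments. We show that every gap in the Lyapunov spectrum equals, up to absolute constant factors, the mean of the corresponding logarithmic gap between limit roots. We also bound all Lyapunov gaps from below, at order $d^{-2}$, in terms of the condition number of one factor. The constant in this bound is asymptotically optimal as $d\to\infty$.
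\end{abstract}

\section{Introduction}

\subsection{Limit roots and their gaps}

Let $p$ be a monic polynomial of degree $d\ge2$ with non-negative roots $\Lambda=\{\lambda_1\ge\dots\ge\lambda_d\}$. Write $e_k(\Lambda)$ for the $k$-th elementary symmetric polynomial and put $\te_k(\Lambda):=e_k(\Lambda)/\binom dk$. The \emph{finite free multiplicative convolution} $\boxtimes_d$ multiplies these normalized coefficients (see \cite{MSS22}), so that
\[
p^{\boxtimes_d n}(x)=\sum_{k=0}^d(-1)^k\binom dk\te_k(\Lambda)^n x^{d-k}.
\]
Fujie and Ueda \cite{FU23} proved a \emph{law of large numbers} (LLN) for this operation: the $k$-th largest root of $p^{\boxtimes_dn}$, raised to the power $1/n$, converges to the \emph{limit root}
\[
R_k(\Lambda):=\frac{\te_k(\Lambda)}{\te_{k-1}(\Lambda)},
\]
where $R_k(\Lambda):=0$ if $\te_k(\Lambda)=0$. They conjectured that the distribution of the limit roots approximates the limit in the free LLN of Tucci \cite{Tucci10} and Haagerup and M\"oller \cite{HM13} as $d\to\infty$. This was proved by Arizmendi, Fujie, Perales and Ueda \cite{AFPU26}.

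Weak convergence says nothing about individual gaps. On this point, \cite[Remark~3.5]{FU23} notes that the non-zero limit roots are distinct as soon as $\lambda_1\ne\lambda_d$, by the equality case of Newton's inequalities. Our first result determines how far this statement can be improved. We measure the spread of $\Lambda$ by
\[
\eta(\Lambda):=\frac{(\lambda_1-\lambda_d)^2}{\lambda_1^2+\lambda_d^2}\in[0,1],
\]
which is a function of the ratio $\lambda_d/\lambda_1$.

\begin{Theorem}[smallest gap for $\boxtimes_d$]\label{thm:A}
Let $\Lambda$ consist of $d\ge2$ non-negative numbers, not all equal, and let $\eta=\eta(\Lambda)$. Then
\begin{equation}\label{eq:A}
1-\frac{R_{k+1}(\Lambda)}{R_k(\Lambda)}\ge\frac{\eta}{(d-1)(d-\eta)}
\end{equation}
for every $1\le k\le d-1$ with $R_k(\Lambda)>0$. For every $d$, $\lambda_1$ and $\lambda_d$, equality holds at $k=1$ when the other $d-2$ numbers are equal to $(\lambda_1^2+\lambda_d^2)/(\lambda_1+\lambda_d)$.
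\end{Theorem}

The case $k=1$ is elementary, and it belongs to the known bounds for eigenvalue ratios by traces \cite{MSW83}. Combining it with the cubic inequality of Ma\v{r}\'ik \cite{Marik64} and Rosset \cite{Rosset89} gives the order $\eta/d^2$ for the other indices, but loses a constant factor. The content of Theorem~\ref{thm:A} is that no loss occurs.

\subsection{Lyapunov exponents and their gaps}

Let $\F$ be $\mathbb R$ or $\mathbb C$. In the real case, ``unitary'' means orthogonal. If $A$ has spectrum $\Lambda$ and $X_j=A^{1/2}U_j$ with independent Haar unitary matrices $U_j$, then $p^{\boxtimes_dn}$ is the expected characteristic polynomial of $Y_n^*Y_n$, where $Y_n=X_n\cdots X_1$ (see \cite{MSS22}). One may therefore ask whether the separation in Theorem~\ref{thm:A} survives when the expectation is removed.

More generally, call a random matrix $X\in{\rm GL}_d(\F)$ \emph{isotropic} if $XU$ has the same law as $X$ for every unitary $U$. We always assume that $X$ has finite logarithmic moments, that is, $\log\|X\|$ and $\log\|X^{-1}\|$ are integrable. For the product $Y_n$ of $n$ independent copies of $X$, the limits
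\[
\gamma_k:=\lim_{n\to\infty}\frac1n\log\lambda_k(Y_n^*Y_n),\qquad 1\le k\le d,
\]
exist almost surely and are deterministic. We call them the \emph{Lyapunov exponents}. They are twice the usual ones, so that $\gamma_k$ is the counterpart of $\log R_k$.

The classical criteria for the exponents to be distinct \cite{GM89,GR85} are qualitative. Effective lower bounds for gaps have been obtained from smoothness of the law; see Drogin \cite{Drogin26}, who finds the sharp order for transfer matrices of the block Anderson model. In the isotropic case, Newman \cite{Newman86} expressed the exponents as expectations of logarithms of minors. These have been evaluated for special ensembles \cite{FZ18,Newman86}. For Gaussian matrices with general covariance, Forrester \cite{Forrester13} obtained a determinantal formula over $\mathbb C$, and Kargin \cite{Kargin14} obtained an integral formula for the top exponent which also holds over $\mathbb R$. We do not know of an earlier estimate which gives the size of each gap for all isotropic laws, uniformly in the dimension. The limit roots provide one.

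\begin{Theorem}[comparison of gaps]\label{thm:B}
Let $X\in{\rm GL}_d(\F)$ be isotropic with finite logarithmic moments, and let $\Lambda$ be the spectrum of $X^*X$. Then, for $1\le k\le d-1$,
\[
\frac1{37}\,\E\log\frac{R_k(\Lambda)}{R_{k+1}(\Lambda)}\le\gamma_k-\gamma_{k+1}\le17\,\E\log\frac{R_k(\Lambda)}{R_{k+1}(\Lambda)}.
\]
\end{Theorem}

We have not optimized these two constants. For the smallest possible gap, however, we obtain the exact leading constant, and it is the same as in Theorem~\ref{thm:A}.

\begin{Theorem}[smallest Lyapunov gap]\label{thm:C}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[\rm(1)] Under the assumptions of Theorem~\ref{thm:B}, for $1\le k\le d-1$,
\[
\gamma_k-\gamma_{k+1}\ge\max\Big\{\frac1{37},\,1-Cd^{-1/3}\Big\}\frac{\E\,\eta(\Lambda)}{d^2}.
\]
\item[\rm(2)] For each of the two fields, every $d\ge5$ and every $\eta_0\in(0,1)$, there is an isotropic $X$ with deterministic $\Lambda$ such that $\eta(\Lambda)=\eta_0$ and
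\[
\min_k(\gamma_k-\gamma_{k+1})\le\big(1+Cd^{-1/2}\big)\frac{\eta_0}{d^2}.
\]
\end{enumerate}
\end{Theorem}

Section~\ref{sec2} collects facts about elementary symmetric polynomials and isotropic matrices. Theorem~\ref{thm:A} is proved in Section~\ref{sec3}, by reducing to polynomials with three distinct roots. In Section~\ref{sec4}, we follow the limit roots through random Schur complements and prove Theorems~\ref{thm:B} and~\ref{thm:C}. We close with a conjecture.

\section{Preliminaries}\label{sec2}

\subsection{Elementary symmetric polynomials}

Unless stated otherwise, $\Lambda$ now consists of $d\ge2$ positive numbers. We often omit the argument $\Lambda$, and we use the same notation for a positive definite matrix as for its spectrum. For $1\le k\le d-1$, define
\[
g_k:=\log\frac{R_k}{R_{k+1}},\qquad q_k:=1-{\rm e}^{-g_k}=1-\frac{\te_{k-1}\te_{k+1}}{\te_k^{\,2}},
\]
and put $q_0=q_d:=0$. By Newton's inequalities, $0<q_k<1$ for $1\le k\le d-1$ if $\Lambda$ is not constant. Note that $q_k\le g_k$. The multiset $\Lambda^{-1}$ of reciprocals satisfies $\te_k(\Lambda^{-1})=\te_{d-k}/\te_d$, and hence
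\begin{equation}\label{eq:inv}
R_k(\Lambda^{-1})=\frac1{R_{d+1-k}(\Lambda)},\qquad g_k(\Lambda^{-1})=g_{d-k}(\Lambda),\qquad\eta(\Lambda^{-1})=\eta(\Lambda).
\end{equation}
With $s_1:=\sum_j\lambda_j$, $s_2:=\sum_j\lambda_j^2$ and $r:=s_1^2/s_2\in(1,d]$, we have
\begin{equation}\label{eq:q1}
R_1=\frac{s_1}d,\qquad R_2=\frac{s_1(r-1)}{r(d-1)},\qquad q_1=\frac{d-r}{(d-1)r}=\frac{\sum_{i<j}(\lambda_i-\lambda_j)^2}{(d-1)s_1^2}.
\end{equation}

We set $e_m=0$ if $m$ is negative or exceeds the number of variables. By the dual Jacobi--Trudi identity, $\det(e_{m-i+j})_{i,j=1}^n$ is the Schur polynomial of the rectangle with $m\ge0$ rows of length~$n$. It is therefore positive at every multiset of at least $m$ positive numbers. For $n=2$ we denote it by
\[
T_m:=e_m^2-e_{m-1}e_{m+1}.
\]
Let $\Lambda^j$ be $\Lambda$ with $\lambda_j$ removed. From $e_k(\Lambda)=e_k(\Lambda^j)+\lambda_je_{k-1}(\Lambda^j)$ we get
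\begin{equation}\label{eq:der}
\frac{\partial}{\partial\lambda_j}\log R_k=\frac{T_{k-1}(\Lambda^j)}{e_{k-1}e_k}>0,\qquad1\le k\le d.
\end{equation}

The next known inequality says that small gaps vary slowly with the index.

\begin{Proposition}[\cite{Marik64,Rosset89}]\label{prop:marik}
If $\Lambda$ is not constant, then
\[
\big|q_j^{-1/2}-q_k^{-1/2}\big|\le|j-k|,\qquad1\le j,k\le d-1.
\]
In particular, $q_{k\pm1}\le4q_k$ for $1\le k\le d-1$.
\end{Proposition}

\begin{proof}
For $1\le k\le d-2$, the cubic $\te_{k-1}+3\te_kx+3\te_{k+1}x^2+\te_{k+2}x^3$ is real-rooted by Rolle's theorem. Its discriminant is non-negative, which is the usual form of the inequality:
\[
4\big(\te_k^{\,2}-\te_{k-1}\te_{k+1}\big)\big(\te_{k+1}^{\,2}-\te_k\te_{k+2}\big)\ge(\te_k\te_{k+1}-\te_{k-1}\te_{k+2})^2.
\]
Dividing by $\te_k^{\,2}\te_{k+1}^{\,2}$ and taking square roots gives $2\sqrt{q_kq_{k+1}}\ge q_k+q_{k+1}-q_kq_{k+1}$. This is equivalent to $|q_k^{-1/2}-q_{k+1}^{-1/2}|\le1$. The last assertion follows since $q_j^{-1/2}\ge1$.
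\end{proof}

\begin{Lemma}\label{lem:edge}
For $1\le L\le d-1$, we have $\displaystyle 1-\frac{R_{L+1}}{R_1}\le\frac{L(d-1)}{d-L}\,q_1$.
\end{Lemma}

\begin{proof}
The sequences $\lambda_j$ and $e_{L-1}(\Lambda^j)$ are oppositely ordered, and $\sum_j\lambda_je_{L-1}(\Lambda^j)=Le_L$. Chebyshev's sum inequality with weights $\lambda_j$ gives
\[
(L+1)e_{L+1}=s_1e_L-\sum_j\lambda_j^2e_{L-1}(\Lambda^j)\ge\Big(s_1-\frac{Ls_2}{s_1}\Big)e_L.
\]
Thus $R_{L+1}\ge\frac{s_1(r-L)}{r(d-L)}$, and the claim follows from \eqref{eq:q1}.
\end{proof}

\subsection{Isotropic random matrices}

Let $A$ be a positive definite $d\times d$ matrix over $\F$, let $U$ be Haar unitary, and put $B:=U^*AU$. We may take $A$ to be diagonal. Denote by $B_{[k]}$ the upper left $k\times k$ block of $B$, with $\det B_{[0]}:=1$, and define
\[
\gamma_k(A):=\E\log\frac{\det B_{[k]}}{\det B_{[k-1]}},\qquad\delta_k(A):=\gamma_k(A)-\gamma_{k+1}(A).
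\]
By Jacobi's formula for complementary minors, $\det(B^{-1})_{[k]}$ has the law of $\det B_{[d-k]}/\det A$. Hence
\begin{equation}\label{eq:invgamma}
\gamma_k(A^{-1})=-\gamma_{d+1-k}(A),\qquad\delta_k(A^{-1})=\delta_{d-k}(A).
\end{equation}

\begin{Proposition}[{\cite{Newman86}; see also \cite[equation (1.11) and Section 3.1]{FZ18}}]\label{prop:newman}
If $X$ is isotropic with finite logarithmic moments, then $\gamma_1+\dots+\gamma_k=\E\log\det(X^*X)_{[k]}$ for $1\le k\le d$. Equivalently, $\gamma_k=\E\,\gamma_k(X^*X)$.
\end{Proposition}

Put $\theta:=1/2$ if $\F=\mathbb R$ and $\theta:=1$ if $\F=\mathbb C$. The squared moduli $w=(w_1,\dots,w_d)$ of the entries in a column of $U$ have the Dirichlet law with all parameters equal to $\theta$. In other words, we may write $w_j=G_j/\sum_iG_i$, where the $G_j$ are independent Gamma variables of shape $\theta$ and scale~$1$. The vector $w$ is independent of $\sum_iG_i$.

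\section{The smallest gap between limit roots}\label{sec3}

We first determine how a gap reacts when one root moves.

\begin{Lemma}\label{lem:sign}
Let $\Lambda$ be non-constant and $1\le k\le d-1$. Then $\partial g_k/\partial\lambda_j$ has the same sign as
\[
\sigma_j:=\frac{e_{k+1}}{e_{k-1}}-\frac{T_k(\Lambda^j)}{T_{k-1}(\Lambda^j)},
\]
and $\lambda_i>\lambda_j$ implies $\sigma_i>\sigma_j$. Moreover, $\sigma_j>0$ if $\lambda_j=\max\Lambda$, and $\sigma_j<0$ if $\lambda_j=\min\Lambda$.
\end{Lemma}

\begin{proof}
By \eqref{eq:der}, we have $\partial g_k/\partial\lambda_j=\sigma_jT_{k-1}(\Lambda^j)/(e_ke_{k+1})$, which proves the first assertion.

Let $\lambda_i>\lambda_j$, and let $Y$ be $\Lambda$ with both numbers removed. Then $\Lambda^i=Y\cup\{\lambda_j\}$ and $\Lambda^j=Y\cup\{\lambda_i\}$. Put $t_m(x):=T_m(Y\cup\{x\})$. We have to show that $t_k/t_{k-1}$ is strictly increasing on $(0,\infty)$. Weak monotonicity is a special case of the monotonicity of ratios of Schur polynomials in Khare and Tao \cite{KT21}, but here it can be checked directly. With $y_m:=e_m(Y)$,
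\[
t_m(x)=\big(y_m^2-y_{m-1}y_{m+1}\big)+(y_my_{m-1}-y_{m+1}y_{m-2})x+\big(y_{m-1}^2-y_{m-2}y_m\big)x^2.
\]
Expanding both sides, we find
\[
t_k't_{k-1}-t_kt_{k-1}'=\big(y_k+2y_{k-1}x+y_{k-2}x^2\big)
\det\begin{pmatrix}y_{k-1}&y_k&y_{k+1}\\y_{k-2}&y_{k-1}&y_k\\y_{k-3}&y_{k-2}&y_{k-1}\end{pmatrix}.
\]
Both factors are positive, because $Y$ has $d-2\ge k-1$ elements.

Finally, $g_k$ is invariant under dilations, so $\sum_j\lambda_j\,\partial g_k/\partial\lambda_j=0$. As the $\sigma_j$ are not all equal, the largest one is positive and the smallest one is negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
The Cauchy--Schwarz inequality gives
\[
s_1^2\le\bigg(\frac{(\lambda_1+\lambda_d)^2}{\lambda_1^2+\lambda_d^2}+d-2\bigg)s_2=(d-\eta)s_2,
\]
with equality when $\lambda_2=\dots=\lambda_{d-1}=(\lambda_1^2+\lambda_d^2)/(\lambda_1+\lambda_d)$. By \eqref{eq:q1}, which remains valid if some roots vanish, this proves \eqref{eq:A} for $k=1$ together with the assertion on equality.

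Since $q_k$ is continuous wherever $\te_k>0$, we may assume from now on that $\lambda_d>0$. The case $k=d-1$ follows from \eqref{eq:inv}.

Fix $a:=\lambda_1$ and $b:=\lambda_d$. Choose $k\in\{1,\dots,d-1\}$ and $\lambda_2,\dots,\lambda_{d-1}\in[b,a]$ so that $q_k$ is as small as possible. It suffices to prove \eqref{eq:A} for this choice, and we may assume that $2\le k\le d-2$. In particular, $d\ge4$. By Lemma~\ref{lem:sign}, none of $\lambda_2,\dots,\lambda_{d-1}$ equals $a$ or $b$, since moving it inwards would decrease $q_k$. So $\sigma_j=0$ for $2\le j\le d-1$, and the same lemma shows that these $d-2$ roots coincide. After a dilation they are equal to $1$, and
\[
a=1+\alpha,\qquad b=1-\beta,\qquad\alpha>0,\quad0<\beta<1.
\]
Since $\te_j$ is the mean product over a uniformly chosen $j$-element set of indices,
\[
P_j:=\te_j=1+\frac jd(\alpha-\beta)-\frac{j(j-1)}{d(d-1)}\alpha\beta.
\]

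We next use the minimality in $k$. With $h:=2\alpha\beta/(d(d-1))$, we have
\begin{equation}\label{eq:second}
P_{j-1}+P_{j+1}=2P_j-h.
\end{equation}
This implies that $K:=P_j^2-P_{j-1}P_{j+1}+hP_j$ does not depend on $j$. Thus $q_j=(K-hP_j)/P_j^2$ with a positive numerator, and $P_j>P_k$ would imply $q_j<q_k$. Therefore $P_k\ge P_{k\pm1}$. Put
\[
S:=\frac1\beta+\frac1\alpha,\qquad\tau:=\frac1\beta-\frac1\alpha-1.
\]
Since $P_{j+1}-P_j=\frac{\alpha\beta}d\big(1+\tau-\frac{2j}{d-1}\big)$, the inequalities $P_k\ge P_{k\pm1}$ give $|\tau|\le1$.

We have $4/(\alpha\beta)=S^2-(1+\tau)^2$, $4ab/(\alpha\beta)=S^2-(1-\tau)^2$ and $a-b=\alpha\beta S$. Hence
\[
\frac{4ab}{(a-b)^2}=\frac{S^4-2(1+\tau^2)S^2+(1-\tau^2)^2}{4S^2}\ge\frac{S^2}4-1
\]
and
\[
\frac{P_k}{\alpha\beta}=\frac{S^2}4-\Big(\frac{1+\tau}2-\frac kd\Big)^2+\frac{k(d-k)}{d^2(d-1)}\le\frac{S^2}4+\frac1{4(d-1)}.
\]
As $1+\frac1{4(d-1)}\le\frac{2(d-2)}{d-1}$ for $d\ge4$, these two estimates yield
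\[
\frac{P_k}h\le d(d-2)+\frac{2d(d-1)ab}{(a-b)^2}.
\]
By \eqref{eq:second} and the inequality of arithmetic and geometric means,
\[
\frac1{1-q_k}\ge\Big(1-\frac h{2P_k}\Big)^{-2}\ge1+\frac h{P_k}.
\]
We conclude that
\[
\frac1{q_k}\le1+\frac{P_k}h\le(d-1)^2+\frac{2d(d-1)ab}{(a-b)^2}=\frac{(d-1)(d-\eta)}\eta.\qedhere
\]
\end{proof}

\begin{Remark}
By Lemma~\ref{lem:sign}, the numbers $\lambda_j\,\partial g_k/\partial\lambda_j$ change sign only once, from positive to negative, and their sum is zero. All their partial sums are therefore non-negative. So multiplying the $m$ largest roots by a common factor greater than $1$ cannot decrease any $g_k$. It follows that if two positive multisets satisfy $\lambda_j/\lambda_{j+1}\le\lambda_j'/\lambda_{j+1}'$ for all $j$, then $g_k(\Lambda)\le g_k(\Lambda')$ for all $k$.
\end{Remark}

\begin{Example}
For the Laguerre polynomial in \cite[Example~3.6]{FU23}, one has $R_k=(d-k+1)/d$, so every $q_k=1/(d-k+1)$ is at least $1/d$. For $p(x)=x(x-1)^{d-1}$, one has $R_k=(d-k)/(d-k+1)$ and $q_k=(d-k)^{-2}$. Here $\eta=1$, and $q_1$ attains the bound \eqref{eq:A}.
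\end{Example}

\section{Relation to the gaps between Lyapunov exponents}\label{sec4}

In this section, $A$ is a deterministic positive definite matrix of size $d\ge2$ with spectrum $\Lambda$, and $B=U^*AU$. Quantities without an argument refer to $A$. The first lemma allows us to move any index to the top of the spectrum.

\begin{Lemma}\label{lem:schur}
Let $1\le k\le d$, and let $M$ be the Schur complement of $B_{[k-1]}$ in $B$, which has size $N=d-k+1$. For $1\le j\le N$,
\[
\E\,\gamma_j(M)=\gamma_{k+j-1},\qquad\E\,\frac1{R_j(M)}\le\frac1{R_{k+j-1}},\qquad\E\log R_j(M)\ge\log R_{k+j-1}.
\]
\end{Lemma}

\begin{proof}
The law of $M$ is invariant under unitary conjugation, and $\det B_{[k-1+j]}=\det B_{[k-1]}\det M_{[j]}$. This gives the first assertion. The third follows from the second by Jensen's inequality.

For the second, we begin by showing that
\begin{equation}\label{eq:super}
\E\,R_i\big(B_{[d-1]}\big)\le R_i,\qquad1\le i\le d-1.
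\end{equation}
By Cramer's rule, $e_i(B_{[d-1]})=\sum_lw_le_i(\Lambda^l)$, where $w_l=|U_{ld}|^2$. Put
\[
b_l:=e_{i-1}(\Lambda^l),\qquad c_l:=\frac{e_i(\Lambda^l)}{b_l},\qquad D:=\sum_lw_lb_l,\qquad u_l:=\E\frac{w_l}D.
\]
The sequence $b_l$ is non-decreasing, and so is $c_l$ by \eqref{eq:der}. For $l<m$, let $D'$ be $D$ with $w_l$ and $w_m$ interchanged. Since $w$ is exchangeable,
\[
u_l-u_m=\frac12\,\E\bigg[(w_l-w_m)\Big(\frac1D-\frac1{D'}\Big)\bigg]=\frac{b_m-b_l}2\,\E\frac{(w_l-w_m)^2}{DD'}\ge0.
\]
Also $\sum_lb_lu_l=1$. Chebyshev's sum inequality with weights $b_l$ now gives
\[
\E\frac{e_i(B_{[d-1]})}{e_{i-1}(B_{[d-1]})}=\sum_lb_lc_lu_l\le\frac{\sum_lb_lc_l}{\sum_lb_l}=\frac{(d-i)e_i}{(d-i+1)e_{i-1}}.
\]
Multiplying by $i/(d-i)$, we obtain \eqref{eq:super}.

Each $B_{[m]}$ has a conjugation-invariant law, so \eqref{eq:super} can be iterated. Thus $\E R_i(B_{[N]})\le R_i$ for $i\le N$, and the same holds for the lower right $N\times N$ block. Since $M^{-1}$ is that block of $B^{-1}$, we get $\E R_{N+1-j}(M^{-1})\le R_{N+1-j}(A^{-1})$. By \eqref{eq:inv}, this is the second assertion.
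\end{proof}

At the top of the spectrum we can estimate directly. The proof of (1) below uses the Laplace integral for the top exponent, as in \cite{FZ18,Kargin14}.

\begin{Lemma}\label{lem:top}
The following inequalities hold.
\begin{enumerate}
\item[\rm(1)] $0\le\log R_1-\gamma_1\le\min\{g_1,3/2\}\le2q_1$.
\item[\rm(2)] $\delta_1\ge q_1/9$ and $\delta_1\ge F_d(q_1)$, where $F_d(t):=t\big(1+\sqrt{8(t+1/d)}\big)^{-2}$ is increasing in $t\ge0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) We have $\gamma_1=\E\log\sum_j\lambda_jw_j\le\log R_1$ by Jensen's inequality. With $\psi$ the digamma function, we can also write $\gamma_1=\E\log\sum_j\lambda_jG_j-\psi(\theta d)$.

For $t>0$, the function $x\mapsto x^{-1}\log(1+tx)=\int_0^t(1+sx)^{-1}{\rm d}s$ is convex. Jensen's inequality with weights $\lambda_j/s_1$ gives
\[
\E\,{\rm e}^{-t\sum_j\lambda_jG_j}=\prod_j(1+t\lambda_j)^{-\theta}\le(1+ts_1/r)^{-\theta r}.
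\]
The right-hand side is the Laplace transform of a Gamma variable of shape $\theta r$ and scale $s_1/r$. From $\log x=\int_0^\infty({\rm e}^{-t}-{\rm e}^{-tx})\,{\rm d}t/t$, it follows that
\begin{equation}\label{eq:digamma}
\gamma_1\ge\log(s_1/r)+\psi(\theta r)-\psi(\theta d).
\end{equation}
The function $\phi(x):=\log x-\psi(x)$ is positive and decreasing. Hence
\[
\log R_1-\gamma_1\le\phi(\theta r)-\phi(\theta d)\le\phi(1/2)=1.27\ldots<3/2.
\]
Next, for $y>1/2$,
\[
\psi'(y)=\sum_{n\ge0}\frac1{(y+n)^2}\le\sum_{n\ge0}\frac1{(y+n)^2-1/4}=\frac1{y-1/2}.
\]
So $\theta\psi'(\theta x)\le1/(x-1)$ for $x>1$, and $\psi(\theta d)-\psi(\theta r)\le\log\frac{d-1}{r-1}$. By \eqref{eq:digamma} and \eqref{eq:q1}, we get $\gamma_1\ge\log R_2$. The last inequality in (1) is an instance of
\begin{equation}\label{eq:min}
\min\{g,3/2\}\le2(1-{\rm e}^{-g}),\qquad g\ge0.
\end{equation}
This holds because the right-hand side is concave and increasing, and exceeds $3/2$ at $g=3/2$.

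(2) Since $B_{11}$ and $B_{22}$ have the same law,
\[
\delta_1=\E\log\frac{B_{11}B_{22}}{B_{11}B_{22}-|B_{12}|^2}\ge\E\frac{|B_{12}|^2}{B_{11}B_{22}}.
\]
We may assume that $q_1>0$. Let $u$ be the first column of $U$ and $w_j=|u_j|^2$. Given $u$, the second column is uniform on the unit sphere of $u^\perp$. Therefore
\begin{equation}\label{eq:cond}
\E\big[|B_{12}|^2\,\big|\,u\big]=\frac{\|Au\|^2-\langle Au,u\rangle^2}{d-1}=\frac1{d-1}\sum_{i<j}w_iw_j(\lambda_i-\lambda_j)^2.
\end{equation}
As $\E w_iw_j=\theta/(d(\theta d+1))$, formula \eqref{eq:q1} gives $\E|B_{12}|^2=\theta q_1s_1^2/(d(\theta d+1))$.

Let $\widehat\E$ be the expectation under the probability measure with density proportional to $|B_{12}|^2$. Weighting the Dirichlet law by $w_iw_j$ raises its $i$-th and $j$-th parameters by one, and then $B_{11}=\sum_l\lambda_lw_l$ has mean $(\theta s_1+\lambda_i+\lambda_j)/(\theta d+2)$. By \eqref{eq:cond}, the law of $w$ under $\widehat\E$ is a mixture of these weighted laws. Using also the symmetry between the first two columns, we get
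\[
\widehat\E B_{22}=\widehat\E B_{11}\le\frac{s_1(\theta+\omega)}{\theta d+2},\qquad\omega:=\frac{\lambda_1+\lambda_2}{s_1}.
\]
The function $1/(xy)$ is convex on the positive quadrant, so
\[
\delta_1\ge\frac{\E|B_{12}|^2}{\widehat\E B_{11}\,\widehat\E B_{22}}\ge\frac{\theta(\theta d+2)^2}{d(\theta d+1)}\cdot\frac{q_1}{(\theta+\omega)^2}\ge\frac{\theta^2q_1}{(\theta+\omega)^2}\ge\frac{q_1}{(1+2\omega)^2}.
\]
Both bounds follow, since $\omega\le1$ and $\omega^2\le2/r\le2(q_1+1/d)$. Finally, $F_d(t)^{-1/2}=t^{-1/2}+\sqrt{8+8/(dt)}$ is decreasing.
\end{proof}

We now combine the two lemmas. The point is that the difference between $\gamma_k$ and $\log R_k$ is controlled by either of the two gaps that we wish to compare.

\begin{Proposition}\label{prop:compare}
For $1\le k\le d-1$, we have $\gamma_k\ge\log R_{k+1}$ and
\begin{equation}\label{eq:errors}
\max\{\log R_k-\gamma_k,\ \gamma_{k+1}-\log R_{k+1}\}\le\min\{2q_k,\ 18\delta_k\}.
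\end{equation}
Consequently,
\begin{equation}\label{eq:twosided}
\frac{g_k}{37}\le\delta_k\le17g_k.
\end{equation}
\end{Proposition}

\begin{proof}
We may assume that $\Lambda$ is not constant. Let $M$ be as in Lemma~\ref{lem:schur}. Applying Lemma~\ref{lem:top}\,(1) to $M$ and taking expectations, we obtain
\[
\gamma_k\ge\E\log R_2(M)\ge\log R_{k+1},\qquad\gamma_k\ge\E\log R_1(M)-\frac32\ge\log R_k-\frac32.
\]
Thus $\log R_k-\gamma_k\le2q_k$ by \eqref{eq:min}. The two parts of Lemma~\ref{lem:top} together give $\log R_1(M)\le\gamma_1(M)+18\delta_1(M)$, and hence
\begin{equation}\label{eq:R1M}
\log R_k\le\E\log R_1(M)\le\gamma_k+18\delta_k.
\end{equation}
This proves the bounds for $\log R_k-\gamma_k$. Applying them to $A^{-1}$ with the index $d-k$, and using \eqref{eq:inv} and \eqref{eq:invgamma}, we get the bounds for $\gamma_{k+1}-\log R_{k+1}$.

Adding the two bounds by $18\delta_k$ gives $g_k-\delta_k\le36\delta_k$. For the other direction, recall that $\gamma_1\le\log R_1$, and so $\gamma_d\ge\log R_d$ by inversion. With \eqref{eq:errors} and the convention $q_0=q_d=0$, this gives
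\begin{equation}\label{eq:location}
-2q_j\le\gamma_j-\log R_j\le2q_{j-1},\qquad1\le j\le d.
\end{equation}
By Proposition~\ref{prop:marik}, it follows that $\delta_k-g_k\le2q_{k-1}+2q_{k+1}\le16q_k\le16g_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Apply \eqref{eq:twosided} to $A=X^*X$, take expectations, and use Proposition~\ref{prop:newman}. All terms are integrable, since $\gamma_j(\Lambda)$ and $\log R_j(\Lambda)$ lie between $\log\lambda_d$ and $\log\lambda_1$.
\end{proof}

For small gaps in high dimension, the factor $1/37$ can be replaced by almost $1$. To see this, we spread the errors in \eqref{eq:location} over a long block of consecutive gaps.

\begin{Proposition}\label{prop:asymp}
There is an absolute constant $C_0$ such that, for $1\le k\le d-1$,
\[
\delta_k\ge\Big(1-C_0\big(g_k+d^{-2}\big)^{1/6}\Big)g_k.
\]
\end{Proposition}

\begin{proof}
Put $g:=g_k$ and $\epsilon:=(g+d^{-2})^{1/6}$. Since $\delta_k\ge0$, we may assume that $g>0$ and that $\epsilon$ is below a small absolute constant. All implied constants in this proof are absolute. By \eqref{eq:inv} and \eqref{eq:invgamma}, we may also assume that $k\le d/2$.

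Let $M$ be as in Lemma~\ref{lem:schur}, so that $N>d/2$, and let $L:=\lceil\epsilon^{-2}\rceil$. Since $\sqrt{q_k}\le\epsilon^3$ and $1/d\le\epsilon^3$, both $L\sqrt{q_k}$ and $L/N$ are $O(\epsilon)$. In particular, $L+1\le N$. Proposition~\ref{prop:marik} shows that $q_j$ and $g_j$ are $(1+O(\epsilon))g$ for $k\le j\le k+L-1$. Hence
\[
\Sigma:=\log\frac{R_k}{R_{k+L}}=(1+O(\epsilon))Lg\le\epsilon.
\]

Consider the random variables
\[
\xi:=\log\frac{R_1(M)}{R_k},\qquad\zeta:=\log\frac{R_{L+1}(M)}{R_{k+L}}.
\]
By Lemma~\ref{lem:schur}, we have $\E{\rm e}^{-\xi}\le1$, $\E{\rm e}^{-\zeta}\le1$ and $\E\xi,\E\zeta\ge0$. By \eqref{eq:R1M}, \eqref{eq:location} and \eqref{eq:twosided},
\[
\E\xi\le2q_{k-1}+18\delta_k=O(g).
\]
Proposition~\ref{prop:compare}, applied to $M$, gives $\log R_{L+1}(M)\le\gamma_L(M)$. Therefore
\[
\E\zeta\le\gamma_{k+L-1}-\log R_{k+L}\le2q_{k+L-2}+g_{k+L-1}=O(g).
\]
So the function $H(t):={\rm e}^{-t}-1+t\ge0$ satisfies $\E H(\xi)+\E H(\zeta)=O(g)$. It is convex, with $H(0)=0$ and $H(\pm\epsilon)\ge\epsilon^2/3$. Hence $(|t|-\epsilon)_+\le3H(t)/\epsilon$ for every real $t$.

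Now truncate the logarithmic length of the first $L$ gaps of $M$:
\[
W:=\min\Big\{\log\frac{R_1(M)}{R_{L+1}(M)},\,3\epsilon\Big\}=\min\{\Sigma+\xi-\zeta,\,3\epsilon\}\ge0.
\]
Since $\Sigma\le\epsilon$, we have $W\ge\Sigma+\xi-\zeta-(|\xi|-\epsilon)_+-(|\zeta|-\epsilon)_+$. As $1/\epsilon\le\epsilon L$, it follows that
\begin{equation}\label{eq:W}
\E W\ge\Sigma-O(g/\epsilon)\ge(1-O(\epsilon))Lg.
\end{equation}
Lemma~\ref{lem:edge}, applied to $M$, gives
\[
q_1(M)\ge V:=\frac{N-L}{L(N-1)}\big(1-{\rm e}^{-W}\big)\ge(1-O(\epsilon))\frac WL.
\]
Both $V$ and $1/N$ are $O(\epsilon^3)$. By Lemma~\ref{lem:top}\,(2),
\[
\delta_1(M)\ge F_N(q_1(M))\ge F_N(V)\ge(1-O(\epsilon))\frac WL.
\]
Taking expectations and using \eqref{eq:W}, we conclude that $\delta_k=\E\delta_1(M)\ge(1-O(\epsilon))g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
(1) By Proposition~\ref{prop:newman}, it suffices to bound $\delta_k$ for a deterministic, non-constant $\Lambda$. Theorem~\ref{thm:A} gives $g_k\ge q_k\ge\eta/d^2$, and so $\delta_k\ge\eta/(37d^2)$ by \eqref{eq:twosided}. If $g_k\ge37/d^2$, then \eqref{eq:twosided} gives $\delta_k\ge1/d^2\ge\eta/d^2$. Otherwise, Proposition~\ref{prop:asymp} gives $\delta_k\ge(1-38^{1/6}C_0d^{-1/3})g_k$. This proves (1).

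(2) Choose $\lambda_1>\lambda_d>0$ with $\eta=\eta_0$, and choose the other eigenvalues as in the equality case of Theorem~\ref{thm:A}. Let $X=A^{1/2}U$. Then
\[
q_1=\frac{\eta_0}{(d-1)(d-\eta_0)}\le\frac{\eta_0}{(d-1)^2}.
\]
Put $L:=\lfloor\sqrt d\rfloor$, so that $d-1-L\ge2$. For $1\le j\le L+1$, Proposition~\ref{prop:marik} gives $q_j\le\eta_0/(d-1-L)^2\le1/4$. Hence $g_j\le(1+O(d^{-1/2}))\eta_0/d^2$, uniformly in $\eta_0$. Since $\gamma_1\le\log R_1$ and $\gamma_{L+1}\ge\log R_{L+2}$, we obtain
\[
\min_k\delta_k\le\frac{\gamma_1-\gamma_{L+1}}L\le\frac1L\sum_{j=1}^{L+1}g_j\le\big(1+O(d^{-1/2})\big)\frac{\eta_0}{d^2}.\qedhere
\]
\end{proof}

\begin{Example}
The two gaps are not equal in general, even when they are small. Let $\F=\mathbb R$, $d=2$ and $t=\log(\lambda_1/\lambda_2)$. Then $\gamma_1=2\log\frac{\sqrt{\lambda_1}+\sqrt{\lambda_2}}2$, and
\[
\delta_1=4\log\cosh\frac t4,\qquad g_1=2\log\cosh\frac t2.
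\]
Thus $\delta_1/g_1\to1/2$ as $t\to0$. In particular, the error in Proposition~\ref{prop:asymp} has to depend on the dimension.
\end{Example}

Proposition~\ref{prop:asymp} is one-sided, and we have not proved the matching upper bound for each individual gap. We expect it to hold.

\begin{Conjecture}
Let $A_d$ be non-scalar positive definite $d\times d$ matrices over $\F$, and let $1\le k_d\le d-1$. If $g_{k_d}(A_d)\to0$ as $d\to\infty$, then $\delta_{k_d}(A_d)/g_{k_d}(A_d)\to1$.
\end{Conjecture}

\begin{thebibliography}{99}

\bibitem{AFPU26}
Arizmendi O., Fujie K., Perales D., Ueda Y., $S$-transform in finite free probability, \emph{Adv. Math.} \textbf{489} (2026), 110803, arXiv:2408.09337.

\bibitem{Drogin26}
Drogin R., Quantitative Furstenberg theory for large random matrices, arXiv:2608.22543.

\bibitem{Forrester13}
Forrester P.J., Lyapunov exponents for products of complex Gaussian random matrices, \emph{J.~Stat. Phys.} \textbf{151} (2013), 796--808.

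\bibitem{FZ18}
Forrester P.J., Zhang J., Lyapunov exponents for some isotropic random matrix ensembles, arXiv:1805.05529.

\bibitem{FU23}
Fujie K., Ueda Y., Law of large numbers for roots of finite free multiplicative convolution of polynomials, \emph{SIGMA} \textbf{19} (2023), 004, arXiv:2208.11297.

\bibitem{GM89}
Gol'dsheid I.Ya., Margulis G.A., Lyapunov exponents of a product of random matrices, \emph{Uspekhi Mat. Nauk} \textbf{44} (1989), no.~5, 13--60.

\bibitem{GR85}
Guivarc'h Y., Raugi A., Fronti\`ere de Furstenberg, propri\'et\'es de contraction et th\'eor\`emes de convergence, \emph{Z.~Wahrsch. Verw. Gebiete} \textbf{69} (1985), 187--242.

\bibitem{HM13}
Haagerup U., M\"oller S., The law of large numbers for the free multiplicative convolution, in Operator Algebra and Dynamics, Springer, 2013, 157--186, arXiv:1211.4457.

\bibitem{Kargin14}
Kargin V., On the largest Lyapunov exponent for products of Gaussian matrices, \emph{J.~Stat. Phys.} \textbf{157} (2014), 70--83.

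\bibitem{KT21}
Khare A., Tao T., On the sign patterns of entrywise positivity preservers in fixed dimension, \emph{Amer.~J. Math.} \textbf{143} (2021), 1863--1929.

\bibitem{MSS22}
Marcus A.W., Spielman D.A., Srivastava N., Finite free convolutions of polynomials, \emph{Probab. Theory Related Fields} \textbf{182} (2022), 807--848.

\bibitem{Marik64}
Ma\v{r}\'ik J., On polynomials, all of whose zeros are real (in Czech), \emph{\v{C}asopis P\v{e}st. Mat.} \textbf{89} (1964), 5--9.

\bibitem{MSW83}
Merikoski J.K., Styan G.P.H., Wolkowicz H., Bounds for ratios of eigenvalues using traces, \emph{Linear Algebra Appl.} \textbf{55} (1983), 105--124.

\bibitem{Newman86}
Newman C.M., The distribution of Lyapunov exponents: exact results for random matrices, \emph{Comm. Math. Phys.} \textbf{103} (1986), 121--126.

\bibitem{Rosset89}
Rosset S., Normalized symmetric functions, Newton's inequalities, and a new set of stronger inequalities, \emph{Amer. Math. Monthly} \textbf{96} (1989), 815--819.

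\bibitem{Tucci10}
Tucci G.H., Limits laws for geometric means of free random variables, \emph{Indiana Univ. Math.~J.} \textbf{59} (2010), 1--13, arXiv:0802.4226.

\end{thebibliography}

\end{document}
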